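# Rigidity of conditional functional principal components when the covariate is a weighted total of the curve

Claude

*Autonomous unpublished manuscript*

**Abstract**

In conditional functional principal components analysis the covariate may be the integral of the curve itself. We ask what follows when one or two conditional components do not depend on the value of such a covariate. We require this for all weighted integrals with weights in some open set, and we assume continuously differentiable conditional densities and moments and a covariance operator with distinct positive eigenvalues. If two simple positive conditional eigenvalues and their eigenfunctions do not depend on the covariate, the whole curve is Gaussian. One such eigenfunction, with a linear regression for its score, makes a curve with an exponential moment elliptical. If one conditional eigenfunction is shared with a Gaussian model having distinct positive eigenvalues, then all are shared. Eigenfunctions alone do not force ellipticity: we construct a bounded, non-elliptical random curve whose conditional eigenfunctions are those of a Gaussian curve for every weight and every value of the covariate.

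**Keywords:** characterization of Gaussian processes, Codazzi equation, conditional covariance operator, elliptical distribution, Karhunen-Loève expansion, quantile function.

## 1 Introduction

Functional principal components analysis (FPCA) summarizes a random curve $Y(t)$, $t\in T$, by the leading eigenfunctions of its covariance operator (see *e.g.* Ramsay & Silverman, 2005). Cardot (2007) allowed this summary to depend on a real covariate $X$. Given $X=x$, the curve is approximated by

$$\mu(x,t)+\sum_{j=1}^q c_j(x)\,v_j(x,t), \tag{1}$$

where $\mu(x,\cdot)$ is the conditional mean and the $v_j(x,\cdot)$ are eigenfunctions of the conditional covariance operator. In his application $Y$ is the egg laying curve of a fly and $X$ is its total number of eggs, so that $X=\int_T Y$. He displays the first two conditional eigenfunctions and reports shares of explained variance at the three quartiles of $X$. Both change with $x$.

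This work asks what the opposite finding would have meant. *If the components that are inspected do not change with the total, can the others still do so, and which random curves behave in this way?* The question bears on two simplifications of (1): the mean adjusted model of Jiang & Wang (2010), where the covariance is free of $x$, and the eigen-adjusted model of Jiang *et al.* (2022), where only the eigenfunctions are.

For a single covariate nothing can be concluded, since the conditional laws on the hyperplanes $\{\int_T Y=x\}$ can be chosen freely. However, the total belongs to the family of weighted totals

$$X_a=\int_T a(t)Y(t)\,dt. \tag{2}$$

Weights close to the constant $1$ describe, for instance, a slightly shorter counting period or a mild discounting of late eggs. We therefore study properties that hold for all $a$ in an open set, however small.

Under a smoothness condition, and when the covariance of $Y$ has distinct positive eigenvalues, two components then determine everything. If two simple positive conditional eigenvalues and their eigenfunctions are free of $x$, then $Y$ is Gaussian. No assumption is made on the form of the conditional mean or of the other components. On the other hand, all the eigenfunctions can be free of $x$ for a curve that is bounded and not even elliptical.

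The closest earlier results are the characterizations of multivariate laws by conditional moments. Linear regression on all linear forms characterizes elliptical laws (Hardin, 1982; Eaton, 1986). Among these, a constant conditional covariance singles out the Gaussian law (Kelker, 1970). Steinberger & Leeb (2018) discuss these facts and prove approximate linearity and homoscedasticity in high dimension, and Boente *et al.* (2014) study elliptical random functions. These characterizations need no smoothness, but they constrain the entire conditional mean or covariance. Our structural hypotheses concern only one or two spectral components.

Two tools are borrowed. The derivatives of quantiles and tail expectations of $X_a$ with respect to $a$ come from risk theory (Gouriéroux *et al.*, 2000; Bertsimas *et al.*, 2004). Differentiating an eigenvector equation and using the symmetry of third derivatives is a standard device for Codazzi tensors (Besse, 1987, Chapter 16).

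Section 2 gives the notation and the basic identity. Section 3 states the rigidity results. Section 4 presents three examples that show their limits, and section 5 lists open questions. All theorems are proved in the appendix.

## 2 Conditioning on a weighted total

### 2.1 Conditional and partial covariance operators

Let $H=L^2(T)$, with inner product $\langle\cdot,\cdot\rangle$, and write $(u\otimes v)w=\langle v,w\rangle u$. Let $Y$ be a random element of $H$ with covariance operator $\Gamma$. We take $Y$ centered unless stated otherwise, which is no loss of generality. For $a\neq0$ put $X_a=\langle Y,a\rangle$ and

$$\mu_a(x)=\mathbb E(Y\mid X_a=x),\qquad \Gamma_a^x=\mathrm{Cov}(Y\mid X_a=x).$$

The ordered eigenvalues of $\Gamma_a^x$ are denoted by $\lambda_1(x,a)\ge\lambda_2(x,a)\ge\cdots$. Since $\Gamma_a^xa=0$, only eigenfunctions orthogonal to $a$ are of interest.

We call a unit vector $v\perp a$ a *frozen eigenfunction* if it is an eigenfunction of $\Gamma_a^x$ for every $x$. We call $(\lambda,v)$ a *frozen eigenpair* if $\Gamma_a^xv=\lambda v$ for every $x$.

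For an injective covariance operator $\Sigma$, define

$$\beta=\frac{\Sigma a}{\langle\Sigma a,a\rangle},\qquad \Sigma_a=\Sigma-\frac{\Sigma a\otimes\Sigma a}{\langle\Sigma a,a\rangle}. \tag{3}$$

A centered Gaussian curve with covariance $\Sigma$ has conditional mean $x\beta$ and conditional covariance $\Sigma_a$, so all its eigenpairs are frozen. For a general $Y$, the *partial covariance* $\Gamma_a$ is the covariance of the residual in the linear regression of $Y$ on $X_a$.

The curve $Y$ is *elliptical* if the law of $X_a/\langle\Gamma a,a\rangle^{1/2}$ is the same for all $a\ne0$. In that case $\mu_a$ is linear and $\Gamma_a^x$ is a multiple of $\Gamma_a$, so all the eigenfunctions are frozen.

### 2.2 Varying the weight function

Let $f_a$ be the density of $X_a$ and $Q(p,a)$ its quantile of order $p$. Set

$$k(p,a)=f_a(Q(p,a)),\qquad B(p,a)=k(p,a)\,\Gamma_a^{Q(p,a)}. \tag{4}$$

The symbols $\nabla$, $D$ and $\partial_w$ denote the gradient, the derivative and the derivative in direction $w\in H$. They are always taken with respect to $a$, with $p$ fixed.

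Under the assumptions below, $B$ is the Hessian of $a\mapsto\int_p^1Q(p',a)\,dp'$, and therefore

$$(\partial_uB)\,w=(\partial_wB)\,u,\qquad u,w\in H. \tag{5}$$

This identity links the analyses carried out with neighbouring weights. It allows information about one component to reach the others.

## 3 Some rigidity properties

Let $U$ be a nonempty, open and connected subset of $H\setminus\{0\}$, for example a small ball around the constant function $1$. We use the following assumptions.

**(A.1)** $\mathbb E\|Y\|^2<\infty$ and $\Gamma$ is injective.

**(A.2)** For $a\in U$, the variable $X_a$ has a density $f_a$ that is positive on an open interval $I_a$ and zero elsewhere. The set $\Omega=\{(x,a):a\in U,\ x\in I_a\}$ is open. The maps $f_a(x)$, $\mu_a(x)$ and $\Gamma_a^x$ have versions that are $C^1$ on $\Omega$, the last one for the operator norm.

**(A.3)** The eigenvalues of $\Gamma$ are distinct.

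Conditions (A.1) and (A.2) hold with $U=H\setminus\{0\}$ when $Y=Y_0+G$, where $\mathbb E\|Y_0\|^3<\infty$ and $G$ is an independent Gaussian curve with injective covariance. To see this, condition on $Y_0$ and differentiate the Gaussian formulas under the expectation. Condition (A.3) is the usual identifiability condition of FPCA.

The first result compares $Y$ with a Gaussian model. It involves a single quantile level, such as the median.

**Theorem 1** *Assume (A.1) and (A.2). Fix $p\in(0,1)$ and an injective covariance operator $\Sigma$ with distinct eigenvalues. Suppose that, for every $a\in U$, the operators $\Gamma_a^{Q(p,a)}$ and $\Sigma_a$ have a common eigenfunction orthogonal to $a$. Then they commute for every $a\in U$, and so they have a common orthonormal basis of eigenfunctions.*

The rank of the common eigenfunction may depend on $a$. Under (A.3) one may take $\Sigma=\Gamma$. If the non-parametric and the linear adjustments then give the same first eigenfunction throughout $U$, they give the same eigenfunctions at all orders, up to a possible reordering.

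The next result involves no reference model.

**Theorem 2** *Assume (A.1) to (A.3). Suppose that, for every $a\in U$, there is a frozen eigenfunction $v$ such that $x\mapsto\langle\mu_a(x),v\rangle$ is affine. Then the law of $X_a/\langle\Gamma a,a\rangle^{1/2}$ is the same for all $a\in U$, and there is a function $c$ on $(0,1)$ such that*

$$\mu_a(x)=x\,\frac{\Gamma a}{\langle\Gamma a,a\rangle},\qquad \Gamma_a^{Q(p,a)}=c(p)\,\Gamma_a,\qquad a\in U. \tag{6}$$

*If moreover $U=H\setminus\{0\}$, or if $\mathbb E\exp(\varepsilon\|Y\|)<\infty$ for some $\varepsilon>0$, then $Y$ is elliptical.*

When eigenvalues are frozen as well, the conditions on the regression and on exponential moments can be dropped.

**Theorem 3** *Assume (A.1) to (A.3). Each of the following conditions implies that $Y$ is Gaussian.*

*(a) There are indices $j\ne l$ such that, for every $a\in U$, the eigenvalues $\lambda_j(x,a)$ and $\lambda_l(x,a)$ are positive and simple, and neither they nor their eigenfunctions (up to sign) depend on $x$.*

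*(b) For every $a\in U$, some eigenpair of $\Gamma_a$ with positive eigenvalue is a frozen eigenpair.*

**Corollary 1** *Assume (A.1) to (A.3), and suppose that $\lambda_1(x,a)>\lambda_2(x,a)>\lambda_3(x,a)$ on $\Omega$. If $Y$ is not Gaussian then, for all $a$ in an open dense subset of $U$, at least one of the first two conditional eigenpairs depends on $x$.*

Bounded curves and nonnegative curves are not Gaussian. For such data, under the assumptions of the corollary and for a generic weight, an effect of the total on the covariance must be present, and it already appears in the first two components.

## 4 Three examples

In this section $G$ is a centered Gaussian curve with an injective covariance operator $\Sigma$, for instance a Brownian motion.

### 4.1 A bounded curve with frozen eigenfunctions

Theorems 2 and 3 suggest that frozen eigenfunctions might characterize elliptical curves. This is false. Draw $G$, accept it with probability $(1+\|G\|^2)^{-1/2}$, and repeat until a draw $G^*$ is accepted. Set

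$$Y=\frac{G^*}{\sqrt{1+\|G^*\|^2}}. \tag{7}$$

The conditional FPCA of this curve has a closed form. For $r\in\mathbb R$ let

$$\Sigma(r)=\Sigma(I+r^2\Sigma)^{-1},\qquad h(r,a)=\langle\Sigma(r)a,a\rangle^{1/2},\qquad \psi(r,a)=r\,h(r,a),$$

and let $R$ be a real random variable with density $g(r)\propto e^{-r^2/2}\det(I+r^2\Sigma)^{-1/2}$.

**Theorem 4** *Let $Y$ be given by (7) and let $a\neq0$. Then $\psi(\cdot,a)$ is an increasing bijection from $\mathbb R$ onto $(-\|a\|,\|a\|)$, and $X_a$ has the law of $\psi(R,a)$. At $x=\psi(r,a)$,*

$$\mu_a(x)=x\,\frac{\Sigma(r)a}{h(r,a)^2},\qquad
\Gamma_a^x=\frac{\partial_r\psi(r,a)}{g(r)}\int_{|r|}^\infty\frac{u\,g(u)}{h(u,a)}\;\Sigma_a(I+u^2\Sigma_a)^{-1}\,du. \tag{8}$$

*In particular, for all $a$ and $x$, the operator $\Gamma_a^x$ has the same eigenfunctions as $\Sigma_a$, in the same order. The curve $Y$ satisfies $\|Y\|<1$ and is not elliptical. It satisfies (A.1) and (A.2) with $U=H\setminus\{0\}$, and (A.3) if $\Sigma$ has distinct eigenvalues.*

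The eigen-adjusted model is therefore exact for this curve, simultaneously for all weighted totals. The example also shows that the regression condition in Theorem 2 cannot be removed.

In the plane, with $\|G\|^2$ in place of $1+\|G\|^2$, the construction gives a measure on the circle of the kind used by Jacobi and Bertrand to prove Poncelet's closure theorem (see King, 1994). The upper quantiles $\psi(r,\cdot)$, $r>0$, are support functions of ellipsoids that are not homothetic. Giorgi & McNeil (2014) found another non-elliptical law with ellipsoidal quantile contours, the skew-Cauchy law, whose contours are homothetic.

### 4.2 Frozen shares of variance

Practitioners often report shares of variance instead of eigenvalues. Freezing all the shares and all the eigenfunctions still does not give an elliptical curve. A generalized hyperbolic law of index zero provides an example. For convenience we do not center it.

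**Proposition 1** *Let $z\in H\setminus\{0\}$ and $Y=Wz+\sqrt W\,G$, where $W>0$ is independent of $G$ and has density proportional to $w^{-1}\exp\{-(w+1/w)/2\}$. Then, for all $a\ne0$ and $x\in\mathbb R$,*

$$\Gamma_a^x=\left(\frac{\langle\Sigma a,a\rangle+x^2}{\langle\Sigma a,a\rangle+\langle z,a\rangle^2}\right)^{1/2}(\Sigma+z\otimes z)_a. \tag{9}$$

*The curve $Y-\mathbb EY$ is not elliptical.*

### 4.3 Multiple eigenvalues

Assumption (A.3) cannot be removed from Theorems 2 and 3. Suppose that the two largest eigenvalues $\kappa_1>\kappa_2$ of $\Sigma$ are both double, as may happen for a stationary periodic curve. Let $z\ne0$ be orthogonal to both eigenspaces. Put $Y=G+Vz$, where $V$ is bounded, centered, non-constant and independent of $G$.

For any $a$, each of the two eigenspaces contains a unit vector $v\perp a$. The score $\langle Y,v\rangle$ is independent of $Y-\langle Y,v\rangle v$, and $X_a$ is a function of the latter. Hence $(\kappa_i,v)$ is a frozen eigenpair, its score has conditional mean zero, and it is an eigenpair of $\Gamma_a$.

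With $\beta$ as in (3) and $z_a=z-\langle z,a\rangle\beta$, we have

$$\mu_a(x)=x\beta+\mathbb E(V\mid X_a=x)\,z_a,\qquad \Gamma_a^x=\Sigma_a+\mathrm{Var}(V\mid X_a=x)\,z_a\otimes z_a.$$

Take $a_0$ with $\langle z,a_0\rangle\ne0$ and with nonzero components in both eigenspaces. Then $\kappa_1$ and $\kappa_2$ are simple eigenvalues of $\Sigma_{a_0}$, of ranks 1 and 3 by interlacing. If $V$ is small enough, the same is true of $\Gamma_a^x$ for all $x$ and all $a$ near $a_0$. All the hypotheses of Theorems 2 and 3 except (A.3) then hold near $a_0$. Yet $\mu_a$ is not affine, because $\mathbb E(V\mid X_a=x)$ is bounded and strictly monotone.

## 5 Concluding remarks

When the covariate is computed from the curve, the conditional components cannot be modelled separately from one another, at least if the model is to survive a small change of weights. Under (A.1) to (A.3), imposing the mean adjusted model on two simple components amounts to assuming a Gaussian curve. The eigen-adjusted model is less restrictive, and it accommodates bounded curves with a nonlinear regression.

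Three questions remain open. We do not know whether one eigenpair would suffice in Theorem 3(a). We have not classified all the laws whose eigenfunctions are frozen for every weight. Finally, our results concern exact equalities in the population, and a test of normality based on two estimated components would require a quantitative version of Theorem 3.

## Appendix: Proofs

We use the following standard fact. A simple nonzero eigenvalue of a $C^1$ family of compact self-adjoint operators is locally $C^1$, and it has a local $C^1$ unit eigenvector.

The first lemma contains the formulas of Gouriéroux *et al.* (2000) and Bertsimas *et al.* (2004), which we prove in our setting.

**Lemma 1** *Under (A.1) and (A.2), the maps $Q$ and $M(p,a)=\int_p^1\mu_a(Q(p',a))\,dp'$ are $C^2$ on $(0,1)\times U$, identity (5) holds, and*

$$\partial_pQ=1/k,\qquad \nabla Q=\mu_a(Q),\qquad DM=B,\qquad \partial_pB=-D^2Q. \tag{10}$$

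**Proof of Lemma 1.**

Let $F(x,a)=P(X_a\le x)$ and $L(x,a)=\mathbb E(Y1_{\{X_a>x\}})$. On $\Omega$ we have $\partial_xF=f_a$ and $\partial_xL=-f_a\mu_a$.

Let $\varphi$ be a smooth nondecreasing function, equal to $0$ to the left and to $1$ to the right of a small interval around $x$. Then

$$\mathbb E\,Y\varphi(X_{a+w})-\mathbb E\,Y\varphi(X_a)=\int_0^1\mathbb E\left[\varphi'(X_{a+tw})\langle Y,w\rangle Y\right]dt,$$

and the same identity holds without the factor $Y$. Take $(x,a)\in\Omega$ and $w$ small, condition on $X_{a+tw}$, and shrink the interval to $\{x\}$. The continuity in (A.2) gives

$$\nabla_aF=-f_a\mu_a,\qquad D_aL=f_a\,(\Gamma_a^x+\mu_a\otimes\mu_a).$$

Thus $F$ and $L$ are $C^1$ on $\Omega$. The implicit function theorem applied to $F(Q,a)=p$ gives the first two formulas in (10). Since $M=L(Q,a)$, the chain rule gives $DM=B$ and $\partial_pM=-\nabla Q$.

All these derivatives are $C^1$ by (A.2), so $Q$ and $M$ are $C^2$. The symmetry of the second derivatives of $M$ gives (5) and the last formula in (10). ∎

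**Lemma 2** *Assume (A.1) and (A.2), and fix $p$. Let $v$ be a $C^1$ unit vector field on an open subset of $U$ such that $Bv=\omega v$. Then, for all $u$ and $w$ orthogonal to $v(a)$,*

$$\langle(\omega-B)\partial_uv,w\rangle=\langle(\omega-B)\partial_wv,u\rangle, \tag{11}$$

$$\partial_w\omega=\langle(\omega-B)\partial_vv,w\rangle. \tag{12}$$

**Proof of Lemma 2.**

The function $\omega=\langle Bv,v\rangle$ is $C^1$. Differentiating $Bv=\omega v$ in any direction $u\in H$ gives

$$(\partial_uB)v=(\omega-B)\partial_uv+(\partial_u\omega)v.$$

By (5), the left side equals $(\partial_vB)u$, and $\partial_vB$ is self-adjoint. Hence the bilinear form

$$(u,w)\mapsto\langle(\omega-B)\partial_uv,w\rangle+(\partial_u\omega)\langle v,w\rangle$$

is symmetric on $H$. Taking $u,w\perp v$ gives (11). Taking $u=v$ and $w\perp v$ gives (12). ∎

Let $\Sigma$ be an injective covariance operator with distinct eigenvalues and eigenfunctions $e_i$. Call $a$ *regular* if $\langle a,e_i\rangle\ne0$ for all $i$. Regular weights are dense in $H$.

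**Lemma 3** *Let $\Sigma$ be as above, with $\beta$ and $\Sigma_a$ given by (3).*

*(i) If $a$ is regular, all the eigenvalues of $\Sigma_a$ are simple, and $\langle\beta,v\rangle\ne0$ for each eigenfunction $v$.*

*(ii) Let $v$ be a $C^1$ unit vector field with $\Sigma_av=\rho v$ and $\rho>0$. At a regular $a$, and for $w\perp v$,*

$$\partial_wv=Nw,\qquad N=-\langle\beta,v\rangle(\rho-\Sigma_a)^{-1}\Sigma_a, \tag{13}$$

*where the operators are restricted to $v^\perp$.*

*(iii) Let $\mathcal C$ be a relatively closed subset of $U\times H$, invariant under $(a,v)\mapsto(a,-v)$. Suppose that, for each $a\in U$, some unit eigenfunction $v\perp a$ of $\Sigma_a$ satisfies $(a,v)\in\mathcal C$. Then there is a dense set of regular weights in $U$, near each of which a field $v$ as in (ii) exists and satisfies $(a,v(a))\in\mathcal C$.*

**Proof of Lemma 3.**

(i) We have $\Sigma_av=\Sigma v-\langle\beta,v\rangle\Sigma a$. An eigenfunction of $\Sigma_a$ orthogonal to $\beta$ would therefore be a multiple of some $e_i$. This is impossible, because $\langle\beta,e_i\rangle\neq0$ for regular $a$. An eigenspace of dimension two or more would contain a vector orthogonal to $\beta$, so all the eigenvalues are simple.

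(ii) Differentiating (3) gives $\partial_w\Sigma_a=-(\Sigma_aw\otimes\beta+\beta\otimes\Sigma_aw)$. For $w\perp v$ we have $\Sigma_aw\perp v$, so the derivative of $\Sigma_av=\rho v$ is

$$(\rho-\Sigma_a)\partial_wv+(\partial_w\rho)v=-\langle\beta,v\rangle\Sigma_aw.$$

The inner product with $v$ shows that $\partial_w\rho=0$. Now $\partial_wv\perp v$, and $\rho-\Sigma_a$ is invertible on $v^\perp$ because $\rho$ is a simple nonzero eigenvalue of a compact operator. This gives (13).

(iii) The kernel of $\Sigma_a$ is spanned by $a$. Its other eigenvalues $\rho_1(a)\ge\rho_2(a)\ge\cdots$ are positive and continuous in $a$. Let $Z_j$ be the set of $a\in U$ for which some unit vector $v$ satisfies $\Sigma_av=\rho_j(a)v$ and $(a,v)\in\mathcal C$.

Each $Z_j$ is closed in $U$. Indeed, let $a_n\to a$ with associated vectors $v_n$. Since $\Sigma_a$ is compact and $\rho_j(a)>0$, a subsequence of $v_n=\Sigma_{a_n}v_n/\rho_j(a_n)$ converges, and its limit has the required properties.

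The sets $Z_j$ cover $U$, so the union of their interiors is dense in $U$ by Baire's theorem. The regular weights in this union are also dense. Near a regular interior point of $Z_j$, the eigenvalue $\rho_j$ is simple by (i), and its local eigenvector field is the required $v$. ∎

**Proof of Theorem 1.**

Apply Lemma 3(iii) to the set of pairs $(a,v)$ such that $Bv=\langle Bv,v\rangle v$. Let $a$ be one of the regular weights obtained, and let $v$ be the associated field.

By (11) and (13), the product $(\omega-B)N$ is self-adjoint on $v^\perp$. Its two factors are self-adjoint on $v^\perp$, so they commute.

Since $\langle\beta,v\rangle\ne0$ and $t\mapsto t/(\rho-t)$ is injective, $N$ has the same eigenspaces as the restriction of $\Sigma_a$ to $v^\perp$. These eigenspaces are lines that span $v^\perp$, and $B$ preserves each of them. As $v$ is also a common eigenfunction, $B$ commutes with $\Sigma_a$.

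This holds on a dense subset of $U$, and hence on $U$ by continuity. Commuting compact self-adjoint operators have a common orthonormal basis of eigenvectors. ∎

**Proof of Theorem 2.**

We use (3) with $\Sigma=\Gamma$, and write $\sigma=\langle\Gamma a,a\rangle^{1/2}$. Then

$$\nabla\sigma=\sigma\beta,\qquad D\beta=\sigma^{-2}\Gamma_a-\beta\otimes\beta,\qquad D^2\sigma=\sigma^{-1}\Gamma_a.$$

Let $m(p,a)=\mu_a(Q)-Q\beta$ be the nonlinear part of the regression. By (10), $m=\nabla Q-Q\beta=\sigma\nabla(Q/\sigma)$, and

$$\partial_wm=(D^2Q)w-\sigma^{-2}Q\,\Gamma_aw-\langle m,w\rangle\beta. \tag{14}$$

The variance decomposition of $Y-X_a\beta$ reads

$$\Gamma_a=\int_0^1\Gamma_a^{Q(p,a)}\,dp+\int_0^1m\otimes m\,dp. \tag{15}$$

Let $v$ be as in the hypothesis. An affine regression function coincides with the least squares line, so $\langle m,v\rangle=0$ for all $p$. By (15), $v$ is then an eigenfunction of $\Gamma_a$.

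Apply Lemma 3(iii) to the set of pairs $(a,v)$ such that, for all $p$, $Bv=\langle Bv,v\rangle v$ and $\langle m,v\rangle=0$. Let $a$ be one of the regular weights obtained, let $v$ be the associated field, and take $w\perp v$.

Since $v$ does not depend on $p$, it is also an eigenvector of $D^2Q=-\partial_pB$. Thus (14) gives $\langle\partial_wm,v\rangle=-\langle m,w\rangle\langle\beta,v\rangle$. Differentiating $\langle m,v\rangle=0$ and using (13), we obtain

$$0=-\langle\beta,v\rangle\left\langle m,\;w+(\rho-\Gamma_a)^{-1}\Gamma_aw\right\rangle=-\rho\,\langle\beta,v\rangle\left\langle m,(\rho-\Gamma_a)^{-1}w\right\rangle.$$

Here $\rho\langle\beta,v\rangle\ne0$, and $(\rho-\Gamma_a)^{-1}$ maps $v^\perp$ onto itself. So $m$ is orthogonal to $v^\perp$ as well as to $v$, which means that $m=0$. By density and continuity, $m=0$ on $(0,1)\times U$. This is the first formula in (6).

Since $U$ is connected, $Q(p,a)=\sigma(a)s(p)$ for some function $s$. Thus $X_a/\sigma$ has the law of a fixed variable $\xi$ with quantile function $s$. It follows that $M=(\int_p^1s)\nabla\sigma$, and Lemma 1 gives

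$$B=\sigma^{-1}\Big(\int_p^1s\Big)\Gamma_a,\qquad k=\frac1{\sigma s'(p)}.$$

This is the second formula in (6), with

$$c(p)=s'(p)\int_p^1s(p')\,dp'. \tag{16}$$

If $U=H\setminus\{0\}$, then $Y$ is elliptical by definition. Suppose instead that $Y$ has an exponential moment. Fix $a\in U$, a real $\theta$, and $w$ not parallel to $a$. The functions

$$t\mapsto\mathbb E\exp(i\theta X_{a+tw}),\qquad t\mapsto\mathbb E\exp(i\theta\,\sigma(a+tw)\,\xi)$$

are real analytic on $\mathbb R$ and agree near $0$, so they agree everywhere. Hence $X_{a'}$ has the law of $\sigma(a')\xi$ for all $a'$ outside the line $\mathbb Ra$, and for all $a'$ by continuity. ∎

**Proof of Theorem 3.**

We first show that the hypothesis of Theorem 2 holds in both cases.

Under (a), write $(\lambda_j,w)$ and $(\lambda_l,v)$ for the two frozen eigenpairs. They are locally $C^1$ in $a$, being simple eigenpairs of $\Gamma_a^{Q(1/2,a)}$ with positive eigenvalues. Formula (12) with $\omega=k\lambda_l$ gives

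$$\partial_w(k\lambda_l)=k\,(\lambda_l-\lambda_j)\,\langle\partial_vv,w\rangle.$$

Dividing by $k\lambda_l$, we see that $\partial_w\log k$ does not depend on $p$. On the other hand, by (10),

$$\partial_w\log k=-\frac{\partial_p\langle\nabla Q,w\rangle}{\partial_pQ}=-\frac{d}{dx}\langle\mu_a(x),w\rangle\Big|_{x=Q(p,a)}.$$

Therefore $\langle\mu_a(x),w\rangle$ is affine in $x$.

Under (b), let $v$ be the given eigenfunction. Evaluating the quadratic forms in (15) at $v$ gives $\int_0^1\langle m,v\rangle^2dp=0$, so $\langle\mu_a(x),v\rangle$ is linear in $x$.

In both cases (6) holds. Since there is a frozen eigenpair with positive eigenvalue, $c$ is constant, and (15) with $m=0$ shows that $c=1$. Let $f$ be the density of $\xi$, which is positive on an open interval $I$. By (16),

$$f(x)=\int_x^\infty u\,f(u)\,du,\qquad x\in I.$$

Hence $f'(x)=-xf(x)$, and $f$ is proportional to $e^{-x^2/2}$ on $I$. Since $\xi$ is centered, the integral tends to zero at both ends of $I$. This forces $I=\mathbb R$, so $X_a$ is Gaussian for every $a\in U$.

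Now fix $a\in U$ and any $u\in H$. For small $t\ne0$ we have $X_u=(X_{a+tu}-X_a)/t$, so $X_u$ has moments of all orders. Near $t=0$, the polynomial $t\mapsto\mathbb EX_{a+tu}^n$ vanishes when $n$ is odd and equals $(n-1)!!\,\langle\Gamma(a+tu),a+tu\rangle^{n/2}$ when $n$ is even. Comparing the coefficients of $t^n$ shows that $X_u$ has Gaussian moments. Thus every $X_u$ is Gaussian, and so is $Y$. ∎

**Proof of Corollary 1.**

For each $p$, the first two eigenvalues and eigenprojections of $\Gamma_a^{Q(p,a)}$ are continuous in $a$. The set of weights at which they do not depend on $p$ is therefore closed in $U$. If it contained a ball, Theorem 3(a) applied to that ball would make $Y$ Gaussian. ∎

**Proof of Theorem 4.**

The function $\psi(\cdot,a)$ is odd, and

$$\partial_r\psi(r,a)=\frac{\langle\Sigma(I+r^2\Sigma)^{-2}a,a\rangle}{h(r,a)}>0.$$

Since $\Sigma$ is injective, $r^2\Sigma(r)$ increases strongly to $I$ as $r\to\infty$, and so $\psi(r,a)\to\|a\|$.

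We next find the law of $X_a$. Let $\zeta$ be a standard normal variable independent of $G^*$, and put $R=\zeta/\sqrt{1+\|G^*\|^2}$. Write $\gamma_\Sigma$ for the law of $G$. The normalizing factor in the conditional density of $R$ cancels the acceptance probability, so the law of $(R,G^*)$ is proportional to

$$e^{-r^2/2}\,e^{-r^2\|y\|^2/2}\,dr\,\gamma_\Sigma(dy)=e^{-r^2/2}\det(I+r^2\Sigma)^{-1/2}\,dr\;\gamma_{\Sigma(r)}(dy).$$

Thus $R$ has density $g$ and, given $R=r$, the curve $G^*$ is centered Gaussian with covariance $\Sigma(r)$. Since $\zeta Y=RG^*$ and $\zeta$ is independent of $Y$,

$$\mathbb E\zeta^{2n}\;\mathbb EX_a^{2n}=\mathbb E\left(R\langle G^*,a\rangle\right)^{2n}=\mathbb E\zeta^{2n}\;\mathbb E\,\psi(R,a)^{2n},\qquad n\ge1.$$

The variables $X_a$ and $\psi(R,a)$ are bounded and symmetric, so they have the same law.

For every polynomial $\varphi$ we therefore have $\mathbb E\varphi(X_a)=\mathbb E\varphi(\psi(R,a))$. Because $h(r,a)^2\ge\langle\Sigma a,a\rangle/(1+r^2\|\Sigma\|)$, the derivatives of $\psi$ with respect to $a$ grow at most polynomially in $r$, locally uniformly in $a$. We may thus differentiate twice under the expectation:

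$$\mathbb E[\varphi'(X_a)Y]=\mathbb E[\varphi'(\psi)\nabla\psi],$$

$$\mathbb E[\varphi''(X_a)\,Y\otimes Y]=\mathbb E[\varphi''(\psi)\,\nabla\psi\otimes\nabla\psi+\varphi'(\psi)D^2\psi].$$

The first identity gives $\mu_a(\psi)=\nabla\psi=r\Sigma(r)a/h$, which is the first formula in (8).

For the second, note that $D^2\psi=r\,\Sigma(r)_a/h$ is odd in $r$. Hence $J(r)=\int_r^\infty g(u)D^2\psi(u,a)\,du$ is even and vanishes at $\pm\infty$. An integration by parts yields

$$\mathbb E\left[\varphi''(X_a)\Gamma_a^{X_a}\right]=\int\varphi'(\psi)\,D^2\psi\;g\,dr=\int\varphi''(\psi)\,\partial_r\psi\;J\,dr.$$

As $\varphi''$ is an arbitrary polynomial and $X_a$ is bounded, $\Gamma_a^{\psi(r,a)}=\partial_r\psi(r,a)\,J(|r|)/g(r)$.

To obtain (8), it remains to check that $\Sigma(u)_a=\Sigma_a(I+u^2\Sigma_a)^{-1}$ for $u>0$. For a nonnegative operator $A$, and with $A_a$ defined as in (3) when $A$ is injective,

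$$\langle A_aw,w\rangle=\min_{t\in\mathbb R}\langle A(w-ta),w-ta\rangle,$$

$$\langle A(I+u^2A)^{-1}w,w\rangle=\min_{y\in H}\left\{\langle A(w-y),w-y\rangle+u^{-2}\|y\|^2\right\}.$$

The identity follows by exchanging the two minimizations.

By (8), $\Gamma_a^x$ is a strictly increasing function of $\Sigma_a$, which proves the statement on eigenfunctions. If $a$ has components in two different eigenspaces of $\Sigma$, the direction of $\Sigma(r)a$ depends on $r$. Then $\mu_a$ is not linear, and $Y$ is not elliptical.

The formulas (8) and $f_a(\psi)=g/\partial_r\psi$ are $C^1$ in $(r,a)$, and $r$ is a $C^1$ function of $(x,a)$. This gives (A.2). Finally, $\Gamma=\mathbb E[R^2\Sigma(R)]$ is a strictly increasing function of $\Sigma$ that vanishes at zero. So $\Gamma$ is injective, and its eigenvalues are distinct when those of $\Sigma$ are. ∎

**Proof of Proposition 1.**

With $\beta$ as in (3), put $z_a=z-\langle z,a\rangle\beta$ and $G_a=G-\langle G,a\rangle\beta$. Then

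$$Y=X_a\beta+Wz_a+\sqrt W\,G_a,$$

where $G_a$ has covariance $\Sigma_a$ and is independent of $(W,X_a)$.

Let $\alpha=1+\langle z,a\rangle^2/\langle\Sigma a,a\rangle$ and $\chi=1+x^2/\langle\Sigma a,a\rangle$. Given $X_a=x$, the density of $W$ is proportional to $w^{-3/2}\exp\{-(\alpha w+\chi/w)/2\}$. This is an inverse Gaussian law with mean $\eta=(\chi/\alpha)^{1/2}$ and variance $\eta/\alpha$. Therefore

$$\mu_a(x)=x\beta+\eta\,z_a,\qquad \Gamma_a^x=\eta\left(\Sigma_a+\alpha^{-1}z_a\otimes z_a\right).$$

Apply the same decomposition to the Gaussian curve $G+\zeta z$, where $\zeta$ is an independent standard normal variable. The conditional variance of $\zeta$ is $1/\alpha$, so the operator in parentheses equals $(\Sigma+z\otimes z)_a$. This proves (9).

If $\Sigma a$ is not parallel to $z$, then $z_a\ne0$ and $\mu_a$ is not affine. Hence $Y-\mathbb EY$ is not elliptical. ∎
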